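# On the Arity Threshold for Structure Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relation is $k$-decomposable if it is the solution set of a $k$-ary constraint network. Gottlob showed that recognizing such relations is coNP-complete for each fixed $k\ge2$. We determine how far this hardness extends. Let $m$ be the number of tuples, and let $\log=\log_2$. For each fixed $k\ge 3$, it is coNP-hard to tell $k$-decomposable bi-valued relations from those that are not decomposable even at arity $\log m-6\log\log m$. At arity $\log m+1$, the same task takes polynomial time, over any domain. For $k=2$ and at least three values there are two thresholds. The task is coNP-hard up to $\log_3m-6\log\log m$, quasi-polynomial from $\log_3m+1$ on, and polynomial from $\log m+1$ on. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary up to $(1-\varepsilon)\log m$. Finally, if $k$ is part of the input and $k\ge(2\log m)^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then deciding $k$-decomposability is NP-complete.

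## 1. Introduction

This paper is about the limits of the hardness of structure identification. We first locate the arities at which the problem stops being coNP-hard, and then study what it turns into beyond them.

### 1.1. Decomposable relations

Following Montanari [13], one can try to represent a relation $\rho$ by the minimal network formed by its projections to all sets of at most $k$ variables. Every tuple of $\rho$ solves this network, but there may also be *spurious* solutions. For example, each binary projection of $\rho=\{100,010,001\}$ equals $\{00,01,10\}$, so $000$ is spurious for $k=2$. If there is no spurious solution, $\rho$ is *$k$-decomposable*. We write $h(\rho)$ for the least such $k$.

Dechter and Pearl [4] conjectured that $k$-decomposability is hard to decide. Gottlob [6] proved it coNP-complete for each fixed $k\ge2$ on tri-valued relations, and for each fixed $k\geq3$ on bi-valued ones. The bi-valued case is the inverse $k$-SAT problem, whose coNP-completeness goes back to Kavvadias and Sideri [10]. Later work has treated fixed constraint languages [11] and a monotone analogue, hypergraph conformality [16].

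### 1.2. Identification with slack in the arity

Suppose that we hope for a $k$-ary decomposition but would settle for a $K$-ary one. How large must $K$ be for the problem to become easy?

**Definition 1.1.** Let $k\ge2$ be fixed and let $K$ be a function of $m=|\rho|$. The promise problem $\mathrm{Gap}(k,K)$ is to accept $\rho$ if $h(\rho)\le k$, and to reject $\rho$ if $h(\rho)>\max\{k,K(m)\}$.

Increasing $K$ can only make this problem easier. Hardness for constant $K$, over unbounded domains, is implicit in [6, Section 4.2]. That reduction creates tuples for every set of $K$ variables, so it is polynomial only for constant $K$. We know of no earlier threshold result for growing $K$.

For $k\ge3$ we show that the threshold is $\log m$, up to an additive $O(\log\log m)$. It depends neither on $k$ nor on the domain (Theorems 3.1 and 4.1). For $k=2$ and at least three values, coNP-hardness holds up to about $\log_3m$. Under the Exponential Time Hypothesis (ETH), it is followed by a phase of quasi-polynomial complexity that lasts until about $\log m$ (Theorems 4.2 and 4.3). Our construction also shows that the hardness results of [6] on decomposability hold for relations with logarithmically many tuples (Theorem 3.2).

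### 1.3. The arity as part of the input

As pointed out in [6], the original conjecture of Dechter and Pearl has $k$ in the input. The definition then places the problem in $\Pi_2^p$, and one might expect it to be complete for this class. We show instead that it is NP-complete for $k\ge(2\log m)^{1+\varepsilon}$ (Theorem 4.4). Consequently, for arbitrary $k$, it can be decided in quasi-polynomial time with a single query to SAT.

Several of our tools come from earlier work. Identifying a tuple by the position of a break in a chain of variables is an idea from [6, Appendices B and C]. The new point is to let such chains carry the equations to be tested, so that a small covering array suffices. We build these arrays by the method of Naor, Schulman and Srinivasan [14]. The algorithms combine the halving argument of learning theory [12, 7, 8] with the prefix description of the complement of a relation, as in Zanuttini and Hébrard [17].

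Section 2 fixes notation, Section 3 proves the coNP-hardness results, and Section 4 treats the arities above the threshold. Section 5 concludes.

## 2. Preliminaries and basic definitions

**Relations.** A relation $\rho$ has variables $X_1,\dots,X_n$ and is given as a table of $m$ tuples. Inputs are assumed to have $m\ge2$, and we put $\|\rho\|=nm$. The domain $dom(X)$ consists of the values in column $X$, and all assignments respect these domains. The restriction of a tuple $x$ to a set $W$ of variables is $x[W]$. The relation is *bi-valued* if its values lie in $\{0,1\}$, and *tri-valued* if they lie in $\{0,1,2\}$. We write $[\phi]$ for the truth value of a condition $\phi$.

**Supports and nogoods.** A tuple $x$ is *$k$-supported* by $\rho$ if, on each set of at most $k$ variables, it agrees with some tuple of $\rho$. The set of these tuples is $\rho^{(k)}$. In the notation of [6], $\rho^{(k)}=sol(\Pi_{S_k}(\rho))$. Thus $\rho$ is $k$-decomposable iff $\rho^{(k)}=\rho$.

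A *nogood* is a partial assignment that no tuple of $\rho$ extends. A set of nogoods is *complete* if each tuple outside $\rho$ extends one of them. In that case, the projections of $\rho$ to their scopes, together with the unary projections, form a network with solution set $\rho$. We call such a network a *lossless decomposition*.

**Exits.** An *exit* is an assignment $(a_1,\dots,a_i)$ to $X_1,\dots,X_i$ that is a nogood, while $(a_1,\dots,a_{i-1})$ is not. There are at most $nm^2$ exits. They can be listed in polynomial time, and they form a complete set.

**Frequent values.** For nonempty $T\subseteq\rho$, rank the values of each $dom(X)$ by their frequency in $T$, breaking ties in a fixed way. The *plurality tuple* of $T$ takes the first-ranked value in every column. A value of rank at least $b$ occurs in at most $|T|/b$ tuples of $T$.

**Satisfiability problems.** An instance of *1-in-3 SAT* is a list of triples of atoms. A solution makes exactly one atom of each triple true. Deciding solvability is NP-complete [15]. We use ETH in the following form [9]: 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$. All NP-hardness and coNP-hardness claims refer to deterministic polynomial-time many-one reductions.

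## 3. coNP-hardness below the threshold

### 3.1. The Interpolation Lemma

A *test system* $(Y,E)$ consists of a nonempty relation $Y$ and a set $E$ of equations $P=Q$. Here $P$ and $Q$ are variables of $Y$ whose values lie in $\{0,1\}$. The tuples of $Y$ need not satisfy the equations.

**Lemma 3.1 (Interpolation Lemma).** *Let $(Y,E)$ be a test system and $K\ge1$. Suppose that $Y$ is bi-valued and $k=3$, or that $Y$ is tri-valued and $k=2$. In time polynomial in $K$ and the size of $(Y,E)$, one can construct a bi-valued (respectively, tri-valued) relation $\rho$ with $(K+1)|Y|$ tuples such that:*

1. *if no tuple of $Y^{(k)}$ satisfies $E$, then $h(\rho)\le k$;*
2. *if some tuple of $Y^{(K)}$ satisfies $E$, then $h(\rho)>K$.*

**Proof.** List the tuples of $Y$ in $K+1$ consecutive *runs*, each containing all of $Y$. Call the resulting list $y_1,\dots,y_M$. Add variables $I^1,\dots,I^M$. For each equation $e$, say $P=Q$, add variables $Z_e^1,\dots,Z_e^M$, and write $Z_e^0$ for $P$ and $Z_e^{M+1}$ for $Q$. Extend $y_j$ to a tuple $t_j$ by

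$$t_j[I^i]=[i=j],\qquad t_j[Z_e^i]=\begin{cases}y_j[P]&\text{if } i<j,\\ y_j[Q]&\text{if } i>j.\end{cases}$$

The remaining entry $t_j[Z_e^j]$ is $y_j[Q]$ if $k=3$, and is $2$ if $k=2$. Let $\rho=\{t_1,\dots,t_M\}$.

For example, take $Y=\{01,10\}$, the single equation $P=Q$, $K=1$ and $k=2$. Omitting the columns $I^i$, we obtain:

| | $P$ | $Z^1$ | $Z^2$ | $Z^3$ | $Z^4$ | $Q$ |
|---|---|---|---|---|---|---|
| $t_1$ | 0 | 2 | 1 | 1 | 1 | 1 |
| $t_2$ | 1 | 1 | 2 | 0 | 0 | 0 |
| $t_3$ | 0 | 0 | 0 | 2 | 1 | 1 |
| $t_4$ | 1 | 1 | 1 | 1 | 2 | 0 |

*Proof of 1.* Let $x\in\rho^{(k)}$. Its restriction to the old variables lies in $Y^{(k)}$, and hence violates some equation $e$. So the two ends of the chain $Z_e^0,\dots,Z_e^{M+1}$ carry different values from $\{0,1\}$.

If $k=3$, choose $i$ with $x[Z_e^{i-1}]\ne x[Z_e^i]$. A tuple $t_j$ can have different values in these two columns only if $j=i$. For any variable $X$, the tuple that agrees with $x$ on $\{Z_e^{i-1},Z_e^i,X\}$ is therefore $t_i$. Hence $x=t_i$.

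If $k=2$, no $t_j$ has a $0$ next to a $1$ in the chain, so neither does $x$. Thus $x[Z_e^i]=2$ for some $i$. Only $t_i$ has this entry, and considering the sets $\{Z_e^i,X\}$ gives $x=t_i$.

*Proof of 2.* Let $x\in Y^{(K)}$ satisfy $E$. Extend it by $x[I^i]=0$ and $x[Z_e^i]=x[P]=x[Q]$. The columns $I^i$ show that $x\notin\rho$.

Let $W$ be a set of at most $K$ variables. Some run contains no index $i$ that occurs as the superscript of a new variable in $W$. Form $W'$ from $W$ as follows. Delete the variables $I^i$. Replace each new variable $Z_e^i$ by the left side of $e$ if $i$ precedes the run, and by the right side of $e$ if $i$ follows it. Since $|W'|\le K$, some $y_j$ in this run agrees with $x$ on $W'$. Then $t_j$ agrees with $x$ on $W$. Thus $x\in\rho^{(K)}\setminus\rho$. $\Box$

We need small relations $Y$ to which the lemma can be applied. Fix a finite alphabet $\Sigma$, a rational probability distribution on it, and a rational $c>1$. Give $\Sigma^r$ the product distribution. A *$K$-box* is a set $A_1\times\dots\times A_r\subseteq\Sigma^r$ with $A_i\ne\Sigma$ for at most $K$ indices. A *$K$-cover* is a set of words that meets every $K$-box of probability at least $c^{-K}$.

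**Lemma 3.2 (Covering Lemma).** *For $r,K\ge2$, one can construct*

1. *a $K$-cover of size $O(c^KK\log r)$ in time $r^{O(K)}$;*
2. *a $K$-cover of size $O(c^KK^3\log r\,\log(K\log r))$ in time $(K\log r)^{O(K)}r^{O(1)}$.*

The proof, which follows [14], is given in Appendix A.

### 3.2. Intractability of identification with slack

**Theorem 3.1.**

1. *For each fixed $k\ge3$, $\mathrm{Gap}(k,\ \log m-6\log\log m)$ is coNP-hard on bi-valued relations.*
2. *$\mathrm{Gap}(2,\ \log_3m-6\log\log m)$ is coNP-hard on tri-valued relations.*

**Proof.** Let $C$ be a 1-in-3 SAT instance with $r$ triples. By repeating triples, we may assume that $r$ is large. Put $K=\lfloor\log r/\log\log r\rfloor$, so that $K\ge k$.

Both test systems below have a variable $O_{i,a}$ for each position $a\in\{0,1,2\}$ of each triple $i$. Both contain the equation $O_{i,a}=O_{j,a'}$ whenever these two positions hold the same atom. In both, each word of $\Sigma^r$ defines a tuple, and $Y$ consists of the tuples defined by the $K$-cover of Lemma 3.2(2). This cover is computed in time $r^{O(1)}$.

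*The bi-valued system.* Let $\Sigma=\{100,010,001,111\}$, with the uniform distribution, and let $c=2$. A word defines a tuple as follows. The variables $O_{i,0},O_{i,1},O_{i,2}$ hold the bits of its $i$th letter, a variable $G_i$ holds $O_{i,0}\wedge O_{i,1}$, and a variable $F$ holds $0$. Add the equations $G_i=F$.

Suppose that $x\in Y^{(3)}$ satisfies $E$. Then $(O_{i,0},O_{i,1},O_{i,2})\in\Sigma$ and $O_{i,0}\wedge O_{i,1}=G_i=0$ hold in $x$. So each triple has exactly one true position, and $C$ is solvable.

Conversely, a solution of $C$ gives a word without the letter $111$, whose tuple $x$ satisfies $E$. Consider $j$ of the four variables belonging to triple $i$. A random letter agrees with $x$ on them with probability at least $2^{-j}$. For $j=1$, this holds because each bit is uniform and $G_i=0$ has probability $3/4$. For $j\ge2$, it holds because each letter has probability $1/4$. Agreement with $x$ on at most $K$ variables therefore defines a $K$-box of probability at least $2^{-K}$. Hence $x\in Y^{(K)}$.

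*The tri-valued system.* Let $\Sigma=\{0,1,2\}$, with the uniform distribution, and let $c=3$. A variable $U_i$ holds the $i$th letter, and $O_{i,a}=[U_i=a]$. These identities involve two variables each, so they hold throughout $Y^{(2)}$. A tuple of $Y^{(2)}$ satisfying $E$ thus yields a solution of $C$.

Conversely, a solution of $C$ gives a word whose tuple $x$ satisfies $E$. Any $K$ entries of $x$ are determined by at most $K$ letters, and fixing these letters gives a box of probability at least $3^{-K}$. Hence $x\in Y^{(K)}$.

*Counting the tuples.* Apply Lemma 3.1. If $C$ is unsolvable, then $h(\rho)\le k$, and otherwise $h(\rho)>K$. Since $\log r=O(K\log K)$, for large $r$ we have

$$m=(K+1)|Y|=O(c^KK^5\log^2K)\le c^KK^6 .$$

If $K<\log_cm$, this gives $\log_cm\le K+6\log_cK\le K+6\log\log m$. So $K\ge\log_cm-6\log\log m$ in every case. $\Box$

### 3.3. The case of few tuples

**Theorem 3.2.** *Fix constants $K\ge k$. Consider bi-valued relations with $k\ge3$, or tri-valued relations with $k\ge2$. Then $\mathrm{Gap}(k,K)$ is coNP-hard even for $m=O(\log n)$. Under ETH, it cannot be solved in time $2^{2^{o(m)}}n^{O(1)}$.*

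**Proof.** Repeat the previous proof with the constant $K$, using Lemma 3.2(1). Then $m=O(\log r)$ and $r\le n\le r^{O(1)}$. Compose this with a polynomial reduction from 3SAT to 1-in-3 SAT. An algorithm with the stated running time would decide 3SAT in time $2^{\nu^{o(1)}}$. $\Box$

Taking $K=k$ gives ordinary $k$-decomposability. The bound is tight up to a constant factor in the top exponent. Indeed, deleting duplicate columns does not affect $k$-decomposability for $k\ge2$. It leaves at most $3^m$ columns, and exhaustive search over these takes time $2^{2^{O(m)}}$. A doubly exponential bound of the same shape is known for Edge Clique Cover [2].

## 4. Identification above the threshold

All upper bounds in this section hold over arbitrary domains.

### 4.1. A polynomial-time algorithm

**Theorem 4.1.** *For each fixed $k\ge2$, one can compute in polynomial time either a tuple of $\rho^{(k)}\setminus\rho$, or a lossless decomposition of $\rho$ of arity at most $\max\{k,\log m+1\}$. In particular, $\mathrm{Gap}(k,\log m+1)$ is solvable in polynomial time.*

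**Proof.** For each exit $\alpha$, call the following procedure with the empty assignment $\sigma$.

> SEARCH$(\alpha,\sigma)$
>
> 1. Let $T$ be the set of tuples of $\rho$ that extend $\sigma$. If $T=\emptyset$, record the nogood $\sigma$ and return.
> 2. Let $y$ be the plurality tuple of $T$.
> 3. If $y\in\rho$, let $W$ consist of one variable on which $y$ contradicts $\alpha$. Otherwise, find a set $W$ of at most $k$ variables such that $y[W]$ is a nogood, and record $y[W]$. If there is no such set, output $y$ and halt the whole algorithm.
> 4. For each $X\in W$ not assigned by $\sigma$, and each $a\in dom(X)\setminus\{y[X]\}$, call SEARCH$(\alpha,\sigma\cup\{X\mapsto a\})$.

A tuple output in step 3 lies in $\rho^{(k)}\setminus\rho$. For Facts 1 and 2, assume that no tuple is output.

*Fact 1: The recorded nogoods form a complete set.* Let $x\notin\rho$, and let $\alpha$ be the exit that $x$ extends. Consider a deepest call SEARCH$(\alpha,\sigma)$ such that $x$ extends $\sigma$. If $T=\emptyset$, then $\sigma$ is recorded. Otherwise $y$ also extends $\sigma$. We then have $x[W]=y[W]$, since a difference would produce a deeper call. As $x$ extends $\alpha$, this rules out the case $y\in\rho$. So $x$ extends the recorded nogood $y[W]$.

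*Fact 2: The recorded nogoods are short.* Step 4 uses only values of rank at least two, so $|T|\le m/2^{|\sigma|}$. Hence $T\neq\emptyset$ implies $|\sigma|\le\log m$. A nogood recorded in step 1 thus has at most $\log m+1$ variables.

*Fact 3: The running time is polynomial.* Fix $\alpha$ and $t\in\rho$. The calls with $t\in T$ form a tree of depth at most $\log m$. Each of its nodes has at most $k$ children, one for each $X\in W$. This tree has at most $2k^{\log m}=2m^{\log k}$ nodes. So each exit gives at most $2m^{1+\log k}$ calls with $T\ne\emptyset$. Each of them makes at most $km$ calls and spends time $\|\rho\|^{O(k)}$. $\Box$

### 4.2. The case of binary networks

For $k=2$, Theorems 3.1 and 4.1 leave the range between $\log_3m$ and $\log m$. Let $T(x,W)$ denote the set of tuples of $\rho$ that agree with $x$ on $W$.

**Lemma 4.1.** *Let $b\in\{2,3\}$, $j\ge0$, and $x\in\rho^{(j)}$. There is a set $W$ of at most $j$ variables such that $T=T(x,W)$ is nonempty and*

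1. *every entry of $x$ has rank less than $b$ in $T$, or*
2. *$|T|\le m/b^j$.*

**Proof.** Start with $W=\emptyset$. While condition 1 fails and $|W|<j$, add a variable at which it fails. Each step shrinks $T$ by a factor of at least $b$. The set $T$ stays nonempty because $x$ is $j$-supported. $\Box$

**Theorem 4.2.** *$\mathrm{Gap}(2,\log_3m+1)$ is solvable in time $\|\rho\|^{O(\log m)}$.*

**Proof.** Let $j=\lfloor\log_3m\rfloor+1$. Go through all sets $W$ of at most $j$ variables, all $t\in\rho$, and all exits $\alpha$. Test whether some tuple of $\rho^{(2)}$ extends $\alpha$ and uses only values of rank at most two in $T(t,W)$. This is a binary network with at most two values per variable, and hence a 2SAT instance (a standard device, cf. [1]). Reject iff some test succeeds.

A successful test yields a tuple of $\rho^{(2)}\setminus\rho$, so $h(\rho)>2$. Conversely, if $h(\rho)>j$, apply Lemma 4.1 with $b=3$ to some $x\in\rho^{(j)}\setminus\rho$. Since $m/3^j<1$, condition 1 holds. Moreover, $T(x,W)=T(t,W)$ for any $t\in T(x,W)$. So one of the tests succeeds. $\Box$

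Under ETH, this running time is essentially optimal on almost the whole range.

**Theorem 4.3.** *Assume ETH, and fix $0<\varepsilon<1$. Then $\mathrm{Gap}(2,(1-\varepsilon)\log m)$ cannot be solved in time $\|\rho\|^{o(\log\|\rho\|)}$, even on tri-valued relations.*

The proof is in Appendix B. It uses a test system whose solutions take the third value only rarely, so that a cover with little more than $2^K$ words suffices.

### 4.3. The case of large arities

Now let $k$ be part of the input. The algorithm of Theorem 4.1 takes time $\|\rho\|^{O(k)}$, and it decides $k$-decomposability exactly once $k\ge\log m+1$. The problem is therefore quasi-polynomial for $\log m+1\le k\le(\log m)^{O(1)}$. For large $k$ it becomes hard again, but now it is the positive answers that have short proofs.

**Theorem 4.4.** *Fix $\varepsilon>0$, and consider pairs $(\rho,k)$ with $k\ge(2\log m)^{1+\varepsilon}$. On these inputs, deciding $k$-decomposability is NP-complete, and is NP-hard already for bi-valued relations. Moreover, if such a $\rho$ is $k$-decomposable, then it has a lossless decomposition into polynomially many projections of arity at most $k$.*

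**Proof.** *Membership.* We may assume $k\le n$. Put $p=(\log m)/k$. Then $p\le1/2$ and $1/p\ge k^{\varepsilon/(1+\varepsilon)}$. We change SEARCH in two ways. When $y\notin\rho$, the set $W$ in step 3 is guessed and verified, and we reject if the verification fails. After step 2 we insert the following step.

> 2′. If some $y[X]$ occurs in at most $(1-p)|T|$ tuples of $T$, choose one such $X$, call SEARCH$(\alpha,\sigma\cup\{X\mapsto a\})$ for all $a\in dom(X)$, and return.

Fact 1 remains valid, since step 2′ branches on all values of $X$. A call from step 2′ shrinks $T$ to at most $(1-p)|T|$ tuples. Step 4 is reached only if step 2′ does not apply, so a call from step 4 shrinks $T$ to fewer than $p|T|\le(1-p)|T|$ tuples. Hence $T\ne\emptyset$ implies $1\le me^{-p|\sigma|}$, that is, $|\sigma|\le k\ln2<k$. All recorded nogoods thus have at most $k$ variables.

If all calls return, then $\rho$ is therefore $k$-decomposable. Conversely, if $\rho$ is $k$-decomposable, then a correct guess always exists.

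To count the calls, fix $\alpha$ and $t\in\rho$, and consider the tree of calls with $t\in T$. In this tree, step 2′ produces one child and step 4 produces at most $k$. Each path contains at most $\log m/\log(1/p)$ edges produced by step 4. The number of leaves is thus at most

$$k^{\log m/\log(1/p)}=m^{\log k/\log(1/p)}\le m^{1+1/\varepsilon}.$$

Each path has at most $k$ nodes. So the total number of calls, and of recorded nogoods, is polynomial.

*Hardness.* It is NP-complete to decide whether a graph of maximum degree three has a vertex cover of size at most $k$ [5]. Let the graph have $m$ edges. We may assume that $m$ is large and that $k\ge m/3$, since no smaller cover exists. Then $k\ge4$ and $k\ge(2\log m)^{1+\varepsilon}$.

Let $\rho$ have one variable per vertex and consist of the incidence vectors of the edges. Suppose that $x\notin\rho$ has a $1$ at a vertex $v$. At most three tuples of $\rho$ agree with $x$ at $v$, and each is excluded by one further variable. So $x$ extends a nogood with at most four variables. The all-zero tuple restricts to a nogood on $W$ iff $W$ is a vertex cover. Hence $h(\rho)\le k$ iff the graph has a vertex cover of size at most $k$. $\Box$

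**Corollary 4.1.** *With arbitrary $k$ in the input, $k$-decomposability can be decided in quasi-polynomial time with one query to SAT. So it is not $\Pi_2^p$-hard, unless every problem in $\Pi_2^p$ can be decided in this way.*

**Proof.** If $k\ge(2\log m)^2$, use Theorem 4.4. Otherwise, a spurious tuple can be guessed and verified in time $\|\rho\|^{O(\log^2m)}$. In either case, Cook's theorem gives a single SAT instance of quasi-polynomial size that determines the answer. $\Box$

### 4.4. The second-order term and the tractability frontier

Under ETH, the term of order $\log\log m$ in Theorem 3.1 is unavoidable.

**Proposition 4.1.** *If $6$ is replaced by $1/2$ in either problem of Theorem 3.1, the resulting problem is solvable in time $2^{\|\rho\|^{o(1)}}$. It is then not coNP-hard unless ETH fails.*

**Proof.** Let $b=2$ for the first problem and $b=3$ for the second. Put $K=\max\{k,\lfloor\log_bm-\frac12\log\log m\rfloor\}$. It suffices to find a tuple of $\rho^{(k)}\setminus\rho$ whenever there is some $x\in\rho^{(K)}\setminus\rho$. Apply Lemma 4.1 to $x$ with $j=K-2$. There are $\|\rho\|^{O(\log m)}$ possibilities for $T$, and we try them all.

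Suppose that condition 1 holds. If $b=2$, then $x$ is the plurality tuple of $T$. If $b=3$, then a 2SAT test as in Theorem 4.2 succeeds.

Suppose that condition 2 holds. Then $\mu=|T|\le b^3(\log m)^{(\log b)/2}=O((\log m)^{0.8})$. Since $|W|+2\le K$, the tuple $x$ is 2-supported by $T$. Each column partitions $T$ according to its values, and $x$ selects one class of this partition. In two columns that induce the same partition, $x$ must select the same class. There are at most $\mu^\mu=m^{o(1)}$ partitions, which leaves at most $\mu^{\mu^\mu}=2^{m^{o(1)}}$ candidates for $x$. We test each of them. $\Box$

The following table summarizes the complexity of $\mathrm{Gap}(k,K)$. The entries for bi-valued relations with $k=2$ are the classical tractable case [3].

| $K(m)$ | $k=2$, two values | $k=2$, three or more values | $k\ge3$, two or more values |
|---|---|---|---|
| at most $\log_3m-6\log\log m$ | polynomial | coNP-hard | coNP-hard |
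| from $\log_3m+1$ to $(1-\varepsilon)\log m$ | polynomial | quasi-polynomial; not polynomial under ETH | coNP-hard |
| at least $\log m+1$ | polynomial | polynomial | polynomial |

## 5. Summary, discussion, and future research

We have obtained the following results.

- For fixed $k\ge3$, the coNP-hardness of structure identification survives when the permitted arity is raised to $\log m-6\log\log m$. At $\log m+1$ the problem is polynomial.
- For binary networks over at least three values there is, under ETH, an additional quasi-polynomial phase beginning near $\log_3m$.
- For arities of at least $(2\log m)^{1+\varepsilon}$, the exact problem is NP-complete.

Theorem 4.1 also has a practical reading. Projecting a relation to all scopes of size $k$ is easy, but checking that nothing was lost is hard. Whenever that decomposition is lossless, the algorithm finds one of logarithmic arity together with a proof of losslessness. Theorem 3.1 shows that, for $k\ge3$, no polynomial-time algorithm can offer this guarantee with noticeably smaller arity, unless P = NP.

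Two questions remain open. First, under ETH the optimal coefficient of $\log\log m$ in Theorem 3.1 lies between $1/2$ and $6$, and we have not determined it. Second, SEARCH makes up to $m^{O(\log k)}$ calls per exit. It would be useful to know whether this dependence on $k$ can be avoided when violated scopes are supplied by an oracle.

## Appendix A. Proof of the Covering Lemma

*Part 1.* There are at most $(2^{|\Sigma|}r)^K$ $K$-boxes. Keep a list of those of probability at least $c^{-K}$ that have not yet been met. In expectation, a random word lies in at least a fraction $c^{-K}$ of them. A word that achieves this fraction can be found in time $r^{O(K)}$, by fixing its letters one at a time without decreasing the conditional expectation. Add this word to the cover and update the list. After $O(c^KK\log r)$ rounds the list is empty.

*Part 2.* Let $q$ range over the first $K^2\lceil\log r\rceil$ primes, so that $q\le(K\log r)^{O(1)}$. For each $q$, construct a $K$-cover of $\Sigma^q$ by part 1, with positions numbered $0,\dots,q-1$. Turn each of its words $w$ into the word of length $r$ whose $i$th letter is $w_{i\bmod q}$. The union over all $q$ satisfies the stated size and time bounds.

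Consider a $K$-box in $\Sigma^r$ of probability at least $c^{-K}$. The product of the pairwise distances between its restricted indices is a positive integer less than $r^{K^2}$. It thus has fewer than $K^2\log r$ prime divisors. So for one of our primes $q$, these indices are distinct modulo $q$. Reducing them modulo $q$ gives a $K$-box in $\Sigma^q$ of the same probability. A word in that box turns into a word in the original box. $\Box$

## Appendix B. Proof of Theorem 4.3

Choose a rational $c$ with $2<c<2^{1/(1-\varepsilon)}$. Next choose a rational $\eta>0$ with $\frac12-\eta>1/c$, and then a positive integer $\lambda$ with $\eta^{1/\lambda}(\frac12-\eta)\ge1/c$.

Let $C$ be a 3SAT instance with $\nu$ clauses, where $\nu$ is large. Put $s=\lceil\sqrt\nu\,\rceil$ and $K=\lambda s$. Divide the clauses into $s$ groups of at most $s$ clauses each. A *candidate* of a group is an assignment to its atoms that satisfies its clauses. We may assume that every group has a candidate, since otherwise $C$ is unsatisfiable. Let $r\le s8^s$ be the total number of candidates. Two candidates of different groups *conflict* if they disagree on some atom. Thus $C$ is satisfiable iff one can choose a candidate from each group without conflicts.

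*The test system.* A word has one letter $(u_v,f_v)$ for each candidate $v$. The component $u_v$ takes the values $0,1,2$ with probabilities $\frac12-\eta$, $\frac12-\eta$, $2\eta$. The component $f_v$ is an independent uniform bit. The tuple defined by a word has two constant columns, holding $0$ and $1$, and the variables

$$U_v=u_v,\qquad L_v=[u_v\ne0],\qquad R_v=[u_v=1],\qquad S_v=[u_v=2].$$

For each ordered pair $(v,w)$ of conflicting candidates, it also has the variable

$$D_{v,w}=f_v\wedge[u_w\ne2].$$

Let $Y$ consist of the tuples defined by the $K$-cover of Lemma 3.2(2). For each group, with candidates $v_1,\dots,v_\ell$, the set $E$ contains the equations

$$L_{v_1}=1,\qquad R_{v_i}=L_{v_{i+1}}\ \ (1\le i<\ell),\qquad R_{v_\ell}=0,$$

where $0$ and $1$ denote the constant columns. It also contains $S_v=D_{v,w}$ for each ordered conflicting pair.

*Fact 1: If some $x\in Y^{(2)}$ satisfies $E$, then $C$ is satisfiable.* Any condition on two variables that holds throughout $Y$ also holds in $x$. So $L_v,R_v,S_v$ are the stated functions of $U_v$ in $x$, and $D_{v,w}=1$ implies $U_w\ne2$. In particular, $L_v=R_v$ unless $U_v=2$. The equations of each group therefore force $U_v=2$ for some candidate $v$ of that group. For this $v$ we have $D_{v,w}=S_v=1$, and hence $U_w\ne2$, for every $w$ conflicting with $v$. This gives a choice of candidates without conflicts.

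*Fact 2: If $C$ is satisfiable, then some $x\in Y^{(K)}$ satisfies $E$.* Choose a candidate from each group without conflicts. Within each group, give the chosen candidate the letter $(2,1)$, earlier candidates the letter $(1,0)$, and later ones the letter $(0,0)$. The tuple $x$ of this word satisfies $E$.

Let $W$ be a set of at most $K$ variables. We define a box by fixing some components of a random word to their values in the word just described. For each nonconstant variable in $W$, we fix the following.

- For $U_v$, $L_v$, $R_v$ or $S_v$, fix $u_v$.
- For $D_{v,w}$ with $v$ not chosen, fix $f_v=0$.
- For $D_{v,w}$ with $v$ chosen, fix $f_v=1$ and $u_w$. Here $w$ is not chosen.

Every word in this box defines a tuple that agrees with $x$ on $W$. The conditions on each of the $s$ chosen candidates have probability at least $\eta$. At most $K$ further components are fixed, each to a value of probability at least $\frac12-\eta$. So the box has probability at least $\eta^s(\frac12-\eta)^K\ge c^{-K}$.

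This box may restrict up to $K+s\le2K$ positions, rather than $K$. We therefore apply Lemma 3.2(2), in the definition of $Y$, with $2K$ in place of $K$ and with a rational constant $c'$ in place of $c$, where $c\le c'^2<2^{1/(1-\varepsilon)}$. The resulting cover meets every $2K$-box of probability at least $c'^{-2K}$, and $c'^{-2K}\le c^{-K}$. Hence $x\in Y^{(K)}$. Fact 1 holds for any set of words, so it is unaffected.

*Conclusion.* Lemma 3.1 gives a tri-valued relation $\rho$ with $h(\rho)\le2$ if $C$ is unsatisfiable, and $h(\rho)>K$ otherwise. We have $m\le c'^{2K}s^{O(1)}$ and $(1-\varepsilon)\log(c'^2)<1$. So $(1-\varepsilon)\log m\le K$ for large $s$. Moreover, $\|\rho\|=2^{O(s)}$, and $\rho$ is constructed in time $2^{O(s\log s)}$. An algorithm running in time $\|\rho\|^{o(\log\|\rho\|)}$ would thus decide $C$ in time $2^{o(s^2)}=2^{o(\nu)}$, contradicting ETH. $\Box$
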